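# Distributed Optimization Involving Random Costs and Bounds: Dimension-Free Error Bounds and Size-Independent Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the optimal decisions of a nonsmooth convex network problem can be approximated in a number of rounds that does not depend on the network size. We assume independent random linear costs with bounded densities, and independent random variable bounds with hazard rates bounded below. No strong convexity, smoothness or Lipschitz continuity is required. First, every convex program with such data in dimension $N$, with the origin feasible, grows cubically: points within $\epsilon N$ of the optimal value are within $O(\epsilon^{1/3}N)$ of the minimizer in expected $\ell_1$ distance. Second, monotone inclusions on random boxes satisfy a Hölder error bound with exponent $1/3$, for cost densities of bounded variation. Both constants are independent of the dimension and of the function or operator, and both exponents are optimal. We apply these results to the fully distributed algorithm of Ran et al., with exact local solves and step-sizes in a fixed range. With hard constraints and a KKT point bounded in mean square, the averaged decisions have mean absolute error $O(k^{-1/3})$. If the constraints are instead enforced by random prices, the mean squared residual is $O(k^{-3/2})$, and $O(k^{-3})$ with anchored restarts. None of the constants depends on the number of agents.

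## I. Introduction

Let $m$ agents communicate over a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Following Ran, Li, Zheng, Li and Tang [1], consider

$$
\begin{aligned}
\underset{x_1,\dots,x_m}{\text{minimize}}\quad&\sum_{i=1}^m\big(f_i(x_i)+g_i(R_ix_i)\big)\\
\text{subject to}\quad&B_{ij}x_i+B_{ji}x_j=b_{(i,j)},\quad (i,j)\in\mathcal E,\\
&h_i(x_i)\le0,\quad i\in\mathcal V,\\
&\sum_{i=1}^m(A_ix_i-a_i)=0,\qquad\sum_{i=1}^mC_i(x_i)\le0 .
\end{aligned}\tag{1}
$$

All functions are convex, and agent $i$ knows only its own data. The fully distributed optimization algorithm (FDOA) of [1], which extends a method of [2], solves (1) with step-sizes computed from local information. Its squared optimality residual is $o(1/k)$. Local tuning is meant for large networks, so it is natural to ask whether the *number of rounds* needed to find the optimal decisions can also be independent of the network size.

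Existing results leave this open for three reasons. First, worst-case theory controls residuals but not decisions. The squared residual is $o(1/k)$ for averaged iterations [3] and $O(1/k^2)$ with anchoring [4], and the latter is optimal in high dimension [5]. Rates for the decisions need an error bound, whose constant depends on the instance; see, e.g., [6].

Second, smoothed and average-case analysis [7] controls such constants for linear programs [8] and matrix games [9], but the bounds grow with the dimension. Other recent smoothed analyses treat smooth minimization [10] and $0/1$ polytopes [11].

Third, size-independent results need special structure. Decay of sensitivity with graph distance is proved under strong convexity or uniform regularity [12], [13]. Local algorithms for packing programs approximate the optimal value rather than the minimizer [14]. For particular random problems, such as assignment and matching, near-optimal solutions are close to optimal ones [15], or correlations decay [16]. Aldous and Percus [17] predicted a cubic relation between suboptimality and distance for random matching and traveling salesman problems. We know of no dimension-free theorem of this kind for general convex programs.

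This paper shows that random costs and random bounds together are enough. The contributions are threefold.

1. We prove a cubic growth inequality for convex programs (Theorem 1) and a Hölder error bound for monotone inclusions (Theorem 2), under the random model of Assumption 2. The constants depend only on the parameters of that model.

2. We derive size-independent rates for FDOA. With hard constraints, the mean absolute error is $O(k^{-1/3})$ on the event that a KKT point is bounded in mean square (Theorem 3). When the multipliers also have random bounds and linear terms, the mean squared error and residual are $O(k^{-1/2})$ and $O(k^{-3/2})$. A parameter-free restart improves these to $O(k^{-1})$ and $O(k^{-3})$, the latter below the worst-case barrier of [5] (Theorem 4).

3. We show that the exponents in Theorems 1 and 2 are optimal, and that the rates $k^{-1/2}$ and $k^{-3/2}$ are attained from suitable initial points. We also show that with random costs alone, no distributed algorithm has a size-independent rate (Proposition 1).

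*Notations:* $\|\cdot\|$ is the Euclidean norm and $\|x\|_{\mathcal R}^2=\langle x,\mathcal Rx\rangle$. We write $t^\pm=\max\{\pm t,0\}$. Operations and inequalities on vectors act coordinatewise. $N_Q$ is the normal cone of $Q$, and $\mathcal N_i$ is the neighbor set of agent $i$. *Random signs* are independent and uniform on $\{-1,1\}$. A *random point* is a measurable function of the random data.

*Organization:* Section II gives the model and the algorithm, and Section III states the results. Section IV discusses them, Section V treats tightness, and Section VI concludes. Proofs are in the appendices.

## II. Problem Development and Algorithm

**Assumption 1.** The functions $f_i,h_i,C_i$ are finite and convex, and each $g_i$ is proper, closed and convex.

Random data are attached to $N$ scalar variables. Variable $j$ receives a linear cost $c_j$ and is confined to $[l_j,r_j]$. Put $Q=\prod_j[l_j,r_j]$. A random variable $X\ge0$ has *hazard rate at least* $\nu>0$ if $\exp(\nu t)\,\mathbb P(X>t)$ is nonincreasing on $[0,\infty)$.

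**Assumption 2.** The costs $c_j$ and the pairs $(l_j,r_j)$ are mutually independent, and one of the following models holds.

* **Model A.** Each $c_j$ has a density bounded by $\phi$. The variables $-l_j$ and $r_j$ are nonnegative, independent, and have hazard rate at least $\nu$. Moreover, $\mathbb E(r_j-l_j)\le\ell$ for some $\ell>0$.
* **Model B.** Each $c_j$ has a density of total variation at most $2\phi$. The box $Q$ lies in a fixed translate $Q_0$ of $[0,1]^N$. The length $r_j-l_j$ is positive and has hazard rate at least $\nu\in(0,1]$, both given $l_j$ and given $r_j$.

**Remark 1.** Every unimodal density bounded by $\phi$ qualifies in both models. Model A allows $l_j\equiv0$. A capacity uniform on $[0,1]$ has $\nu=1$. A unit capacity that is reduced to a uniform value with probability $p$ has $\nu=p$. In Model B, the interval between two independent uniform points has $\nu=1$.

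### A. Examples of Applications

*1) Capacitated fractional matching:* Maximize $\sum_e\omega_ex_e$ subject to $\sum_{e\ni i}x_e\le1$ and $0\le x_e\le r_e$, with independent weights and capacities uniform on $[0,1]$. Each endpoint keeps a copy of $x_e$, an edge constraint equates the copies, and one copy carries the random data. This is (1) under Model A.

*2) Dispatch with random limits and prices:* Suppose a constraint $\varphi(x)=0$ can be violated by buying a shortfall at price $r$ or selling a surplus at price $l$. The resulting charge is $\max\{l\varphi(x),r\varphi(x)\}$, which amounts to confining the multiplier to $[l,r]$. Random operating limits, prices, costs and demands then lead to Model B.

### B. Local First-order Condition

Let $\mathcal C(x)$ stack the vectors $(A_ix_i-a_i,C_i(x_i))$, write the edge constraints as $Bx=b$, and put $K=\operatorname{stack}\{R,B\}$ with $R=\operatorname{blkdiag}\{R_i\}$. Let $E$ be the incidence operator, $(Es)_{(i,j)}=s_i-s_j$. With $y=(w,\lambda)$, the Lagrangian of [1] is

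$$
\mathcal L=f(x)+\langle y,Kx\rangle-g^\star(w)-\langle\lambda,b\rangle+\langle u,h(x)\rangle+\langle s,\mathcal C(x)\rangle-\langle z,Es\rangle. \tag{2}
$$

Here $f=\sum_if_i$, $g=\sum_ig_i$, and the multipliers of inequalities are nonnegative. We keep one copy of each edge variable, the average of the two copies in [1].

The function $\mathcal L$ is convex in $p=(x,z)$ and concave in $\varpi=(y,u,s)$. Its saddle operator $\mathcal T=(\partial_p\mathcal L,\partial_\varpi(-\mathcal L))$, acting on $\psi=(x,y,u,s,z)$, is maximally monotone. The $x$-part of any zero solves (1). We consider two random problems.

* The **capacitated problem** attaches Model A data to a set $J$ of $N$ coordinates of $x$. All constraints of (1) remain hard.
* The **elastic problem** attaches Model B data to all $N$ coordinates of $\psi$, where $\operatorname{int}Q_0\subseteq\operatorname{dom}\mathcal T$. Constraints become charges, as in the second example.

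In both cases the KKT points are the zeros of $T=\mathcal T+c+N_Q$, where the last two terms act on the chosen coordinates.

### C. Distributed Algorithm

Let $\Psi,\Gamma,\Sigma,\Upsilon,\Xi$ be the diagonal step-size matrices of $x,y,u,s,z$. Their entries are $\alpha_i$, $(\beta_i,\chi_{ij}/2)$, $\delta_i$, $\eta_i$ and $\chi_{ij}/2$, respectively. Define

$$
\begin{aligned}
\mathcal W\psi&=(\Psi^{-1}x,\ \Gamma^{-1}y+Kx,\ \Sigma^{-1}u,\ \Upsilon^{-1}s+E^{\rm T}z,\ \Xi^{-1}z+Es),\\
\mathcal M\psi&=(x,\ y+\Gamma Kx,\ u,\ s,\ z).
\end{aligned}
$$

With exact local solves and no relaxation, FDOA [1, Lemma 2] is

$$
\tilde\psi_k=(\mathcal W+T)^{-1}\mathcal W\psi_k,\qquad
\psi_{k+1}=\mathcal S\psi_k:=\psi_k+\mathcal M(\tilde\psi_k-\psi_k). \tag{3}
$$

The $y$- and $z$-rows of $\mathcal W+T$ involve only $y$ and $z$, so they are proximal steps at nodes and edges. Each agent then solves one local problem in $(x_i,u_i,s_i)$. An iteration takes one exchange with the neighbors.

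**Assumption 3.** All step-sizes lie in $[1/\Theta,\Theta]$, and

$$
\alpha_i^{-1}\ge2\Big(\beta_i\|R_i\|^2+\sum_{j\in\mathcal N_i}\chi_{ij}\|B_{ij}\|^2\Big),\qquad\eta_i^{-1}\ge2\sum_{j\in\mathcal N_i}\chi_{ij}.
$$

These are the local conditions of [1] with a margin. A fixed $\Theta$ suffices when the degrees and local matrix norms are bounded.

We also use the anchored iteration [4] with restarts, as in [5]. *Restarted FDOA* runs epochs $q=0,1,\dots$. Epoch $q$ starts at the current point $\psi^0$ and computes

$$
\psi^{t+1}=\tfrac1{t+2}\psi^0+\tfrac{t+1}{t+2}\mathcal S\psi^t,\qquad 0\le t<2^q. \tag{4}
$$

This needs no further messages or parameters.

## III. Convergence Analysis

The main inequalities do not use the network. They concern two abstract problems.

* $(\mathrm P_A)$: Under Model A, minimize $\Phi(x)=H(x)+\langle c,x\rangle$ over $Q$. Here $H$ is any fixed proper closed convex function on $\mathbb R^N$ with $H(0)<\infty$.
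* $(\mathrm P_B)$: Under Model B, find a zero of $T=F+c+N_Q$. Here $F$ is any fixed maximally monotone operator on $\mathbb R^N$ with $\operatorname{int}Q_0\subseteq\operatorname{dom}F$.

The first lemma says that knowing the solution leaves the inactive bounds random. This principle is familiar from random sampling of constraints [18].

**Lemma 1.** Each problem almost surely has a unique solution $x^*$. Put $\hat x=(x^*)^+$ in $(\mathrm P_A)$ and $\hat x=x^*$ in $(\mathrm P_B)$. On an enlarged probability space,

$$
r=r(e):=\hat x+\min\{\sigma,e\}, \tag{5}
$$

where $\sigma\in[0,\infty]^N$, and $e$ has independent exponential coordinates of rate $\nu$. The vector $e$ is independent of the sigma-field $\mathcal F$ generated by $c,l,x^*,\sigma$.

*Proof.* See Appendix A.

The second lemma says that near-solutions cannot correlate much with independent noise. Part (i) is in the spirit of isolation lemmas [19]. Part (ii) uses the Minty parametrization of a monotone graph [20].

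**Lemma 2.** Let $\tau,\kappa>0$.

(i) In $(\mathrm P_A)$, put $\Delta(x)=\Phi(x)-\Phi(x^*)$. For a fixed index set $I$ and random signs $\xi_j$ independent of the data,

$$
\mathbb E\sup_{x\in Q}\Big\{\tau\sum_{j\in I}\xi_j(x_j-x_j^*)-\Delta(x)\Big\}\le\tfrac12\phi\ell\tau^2|I|.
$$

(ii) In $(\mathrm P_B)$, let $\zeta$ be centered Gaussian with covariance $\tau^2I$, independent of the data. Let $\hat d$ solve $\zeta-\kappa\hat d\in T(x^*+\hat d)$. Then $\mathbb E\langle\zeta,\hat d\rangle\le2\phi\tau^2N$.

*Proof.* See Appendix B.

**Theorem 1 (cubic growth).** In $(\mathrm P_A)$, every random point $x\in Q$ satisfies

$$
\frac{\mathbb E\|x-x^*\|_1}{N}\le48\left(\frac{\phi\ell}{\nu}\cdot\frac{\mathbb E[\Phi(x)-\Phi(x^*)]}{N}\right)^{1/3}.
$$

*Proof.* See Appendix C.

**Theorem 2 (error bound).** In $(\mathrm P_B)$, all random points $x,v$ with $v\in Tx$ satisfy

$$
\left(\frac{\mathbb E\|x-x^*\|^2}{N}\right)^{3/2}\le\frac{10^5\phi}{\nu^2}\left(\frac{\mathbb E\|v\|^2}{N}\right)^{1/2}.
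$$

*Proof.* See Appendix D.

**Remark 2.** The point $x$ may depend on all the data. Theorem 1 therefore applies to the farthest point of $\{x\in Q:\Delta(x)\le\epsilon N\}$, and so bounds the expected radius of the whole near-optimal set.

We now return to FDOA. In the next three statements, $C$ depends only on $\Theta$. The first restates the basic estimate of [1] with uniform constants.

**Lemma 3.** Let Assumptions 1–3 hold. Put $\mathcal R=\mathcal W\mathcal M^{-1}$ and $\tilde{\mathcal W}=\mathcal W+\mathcal W^{\rm T}-\mathcal M^{\rm T}\mathcal R\mathcal M$. Both matrices are symmetric with spectrum in $[1/C,C]$, and $\|\mathcal M^{\pm1}\|\le C$. The map $\mathcal S$ is nonexpansive in $\|\cdot\|_{\mathcal R}$. Moreover, $v_k:=\mathcal R(\psi_k-\psi_{k+1})\in T\tilde\psi_k$, and for every $\psi$,

$$
\|\psi_{k+1}-\psi\|_{\mathcal R}^2=\|\psi_k-\psi\|_{\mathcal R}^2-2\langle v_k,\tilde\psi_k-\psi\rangle-\|\psi_k-\tilde\psi_k\|^2_{\tilde{\mathcal W}}. \tag{6}
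$$

*Proof.* See Appendix E.

**Theorem 3 (hard constraints).** Let Assumptions 1–3 hold for the capacitated problem. Run FDOA from $\psi_0=0$, and put $\bar x_k=\frac1k\sum_{t<k}\tilde x_t$. For $D>0$, let $\Omega_D$ be the event that a KKT point $\psi^*$ with $\|\psi^*\|^2\le D^2N$ exists. Then, for $k\ge1$,

$$
\frac1N\,\mathbb E\big[\|(\bar x_k-x^*)_J\|_1\,\mathbf 1_{\Omega_D}\big]\le C\Big(\frac{\phi\ell D^2}{\nu k}\Big)^{1/3}.
$$

*Proof.* See Appendix F.

**Theorem 4 (elastic constraints).** Let Assumptions 1–3 hold for the elastic problem. Let $\psi^*$ be its solution, let $\psi_0\in Q_0$ be any random point, and put $\mu=\max\{1,\phi\}/\nu^2$.

(i) For $k\ge1$, FDOA satisfies

$$
\frac{\mathbb E\|\psi_k-\psi^*\|^2}{N}\le\frac{C\mu}{k^{1/2}},\qquad
\frac{\mathbb E\operatorname{dist}^2(0,T\tilde\psi_k)}{N}\le\frac{C\mu}{k^{3/2}}.
$$

(ii) After $k=2^q-1\ge1$ iterations of restarted FDOA, with $\tilde\psi_k$ defined as in (3),

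$$
\frac{\mathbb E\|\psi_k-\psi^*\|^2}{N}\le\frac{C\mu}{k},\qquad
\frac{\mathbb E\operatorname{dist}^2(0,T\tilde\psi_k)}{N}\le\frac{C\mu}{k^{3}}.
$$

*Proof.* See Appendix G.

## IV. Discussions

*1) Discussions on the mechanism:* A displacement chosen independently of the inactive bounds violates many of them. A distant near-optimal point must therefore adapt to those bounds. By symmetrization, it could then adapt to random signs as well, which Lemma 2 rules out. We use the contraction principle [21], [22] to make this precise, and an exchangeable pair [23] in the monotone case.

*2) Discussions on locality:* After $k$ rounds, an agent's output depends only on data within graph distance $k$. Theorems 3 and 4 thus show that the optimal decisions are, on average, nearly determined by bounded neighborhoods. This includes expanders, where the boundary of a neighborhood is comparable to its volume.

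In the matching example, the dual minimizes $\sum_iu_i+\sum_{e=(i,j)}r_e(\omega_e-u_i-u_j)^+$ over $u\ge0$, so the node multipliers can be taken in $[0,1]$. Each edge multiplier equals a node multiplier up to sign. Hence $\Omega_3$ always holds. On every graph of bounded degree, $O(\delta^{-3})$ rounds give the optimal matching with expected error $\delta$ per edge.

*3) Discussions on the assumptions:* The results concern the solution of the random instance, and errors are averaged over coordinates. With global coupling constraints, $D$ includes the flows $z^*$, so it is large when resources must travel far. The hazard condition lets a bound fall anywhere in the range of its variable, and small bounded perturbations of nominal bounds do not satisfy it. Model A is meant for private variables: under hard consensus, the intersection of all intervals shrinks to zero.

## V. Tightness Evaluation

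**Proposition 1.**

(i) For every large even $N$, there is a linear program $(\mathrm P_A)$ with $\phi=\nu=1$ and $\ell=2$ that has the following property. With probability at least $1/4$, some feasible $x$ has $\|x-x^*\|_1=1$ and $\Delta(x)\le CN^{-2}$, where $C$ is absolute. Thus the exponent in Theorem 1 is optimal.

(ii) The exponent in Theorem 2 is optimal, even for $F=0$.

(iii) For every large integer $L$, there are an elastic problem with $\phi=\nu=1$, $\Theta=2$, and a data-dependent $\psi_0\in Q_0$, for which both bounds in Theorem 4(i) are attained at $k=L^2$ up to absolute constants.

(iv) Suppose the costs are uniform on $[-\frac12,\frac12]$ but all intervals equal $[0,1]$. There are problems (1) on 3-regular graphs for which $\Omega_D$ always holds with a fixed $D$, yet every $k$-round algorithm has mean absolute error at least $\frac12-o(1)$ as $m\to\infty$ with $k$ fixed.

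*Proof.* See Appendix H.

## VI. Conclusion

Under Assumption 2, convex programs and monotone inclusions satisfy dimension-free stability inequalities with optimal exponents. Under the stated step-size and boundedness conditions, these give FDOA rates for the decisions that do not depend on the network size. We have not shown that the rate $k^{-1/3}$ is optimal, or that the restarted rates are optimal among all distributed algorithms. Inexact local solves and dependent random data also remain to be treated.

## Appendices

### A. Proof of Lemma 1

For fixed $Q$, the solution set is nonempty and convex. In $(\mathrm P_B)$ this holds because $T$ is maximally monotone with bounded domain [24]. The solution set is a monotone function of $-c$, so it is a singleton for almost every $c$ [20].

Condition on $c$ and $l$. The $r_j$ remain independent. For an index set $A$, consider the relaxed problem that keeps only the upper bounds in $A$. Denote its solution by $x^A$ when that solution exists and is unique. It depends on $r$ only through $r_A$.

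Near a point that satisfies the deleted bounds strictly, the relaxed and original problems have the same solutions. Both solution sets are convex. Hence the event that $x^*$ is unique and has active upper bounds exactly $A$ equals

$$
\{x^A\text{ is defined and }x^A_A=r_A\}\cap\bigcap_{j\notin A}\{r_j>x_j^A\}.
$$

Given $(c,l,A,x^*)$, the bounds $r_j$ with $j\notin A$ are therefore independent, and their laws are conditioned on $r_j>x_j^*$.

Let $S_j$ be the conditional survival function of $r_j-\hat x_j$. By Assumption 2, $\exp(\nu t)S_j(t)$ is nonincreasing. It is thus the survival function of a variable $\sigma_j\in[0,\infty]$. For an independent exponential $e_j$, the minimum $\min\{\sigma_j,e_j\}$ has survival function $S_j$. Taking $\sigma_j=0$ on $A$ proves (5). In Model A, the same argument applies to all $2N$ bounds at once. ∎

### B. Proof of Lemma 2

(i) For fixed $Q$, let $V(c)$ be the optimal value. Let $\xi_I$ equal $\xi$ on $I$ and zero elsewhere. The supremum equals $V(c)-V(c-\tau\xi_I)-\tau\langle\xi_I,x^*\rangle$, and the last term has mean zero.

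As a function $v(t)$ of $c_j=t$ alone, $V$ is concave with slopes in $[l_j,r_j]$. So $-v''$ is a measure of mass at most $r_j-l_j$, and

$$
v(t)-\tfrac12\big(v(t+\tau)+v(t-\tau)\big)=\tfrac12\int(\tau-|t-t'|)^+\,(-v'')(dt').
$$

This function is nonnegative, with integral at most $\frac12\tau^2(r_j-l_j)$. Its expectation is therefore at most $\frac12\phi\ell\tau^2$. Perturb the coordinates in $I$ one at a time and add these bounds.

(ii) Translate so that $Q_0=[0,1]^N$. Fix $Q$ and put $\theta=-c$. The map $P=(F+N_Q+\kappa I)^{-1}$ is defined everywhere and takes values in $[0,1]^N$. Put $G(b)=b-\kappa P(b)$.

For $b=\theta+\kappa x^*+\zeta$, we have $P(b)=x^*+\hat d$ and $G(b)-\theta=\zeta-\kappa\hat d$. Monotonicity and $0\in Tx^*$ give $\kappa\|\hat d\|^2\le\langle\zeta,\hat d\rangle$. Let $\gamma$ be the density of $\zeta$. By Jensen's inequality,

$$
Z(\theta):=\int\gamma(G(b)-\theta)\,db=\mathbb E_\zeta\frac{\gamma(\zeta-\kappa\hat d)}{\gamma(\zeta)}
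\ge\exp\Big(\frac{\kappa}{2\tau^2}\mathbb E_\zeta\langle\zeta,\hat d\rangle\Big).
$$

Let $q_j$ be the density of $\theta_j+\zeta_j$. Convolution does not increase total variation, so $\int(q_j')^-\le\phi$. Also $\sup_{[t-\kappa,t]}q_j\le q_j(t)+\int_{t-\kappa}^t(q_j')^-$. Since $G(b)_j\in[b_j-\kappa,b_j]$,

$$
\mathbb E_\theta Z(\theta)=\int\prod_jq_j(G(b)_j)\,db\le(1+\kappa\phi)^N.
$$

A second use of Jensen's inequality gives $\frac{\kappa}{2\tau^2}\mathbb E\langle\zeta,\hat d\rangle\le\kappa\phi N$. ∎

### C. Proof of Theorem 1

We use the contraction principle with an offset [21], [22]. For random signs $\xi_j$, 1-Lipschitz functions $\varphi_j$, and any fixed family of pairs $(d,P)\in\mathbb R^N\times\mathbb R$,

$$
\mathbb E\sup_{(d,P)}\Big\{\sum_j\xi_j\varphi_j(d_j)-P\Big\}\le\mathbb E\sup_{(d,P)}\Big\{\sum_j\xi_jd_j-P\Big\}. \tag{7}
$$

Put $\epsilon=\mathbb E\Delta(x)/N$ and $a=(\phi\ell\epsilon/\nu)^{1/3}$. We may assume $0<\epsilon<\infty$.

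*Step 1: movement toward the upper bounds.* We claim that

$$
\mathbb E\sum_j(x_j-\hat x_j)^+\le6aN. \tag{8}
$$

If $\nu a>1$, this follows from $\mathbb Er_j\le1/\nu$. Assume $\nu a\le1$. Using (5), define

$$
U(e)=\{x:l\le x\le r(e)\},\qquad M(e,\zeta)=\sup_{x\in U(e)}\{\langle\zeta,x-x^*\rangle-\Delta(x)\}.
$$

If $x\in U(2e)$, then $(x+x^*)/2\in U(e)$, and $\Delta((x+x^*)/2)\le\Delta(x)/2$. Hence

$$
M(2e,\zeta)\le2M(e,\zeta). \tag{9}
$$

Represent $e$ as $\min\{2e',2e''\}$, where $e',e''$ are independent copies of $e$, independent of $\mathcal F$. Put $b_j=\mathbf 1\{2e''_j\le a\}$. Its mean is $p=1-\exp(-\nu a/2)\ge\nu a/3$. Let $\varphi_j(t)=(t-\hat x_j-a)^+$.

Every $x\in U(e)$ lies in $U(2e')$ and satisfies $b_j\varphi_j(x_j)=0$ for all $j$. Let $b'$ be an independent copy of $b$. For $\tau>0$, Jensen's inequality gives

$$
\begin{aligned}
\mathbb E\sup_{U(e)}\Big\{\tau p\sum_j\varphi_j(x_j)-\Delta(x)\Big\}
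&\le\mathbb E\sup_{U(2e')}\Big\{\tau\sum_j(p-b_j)\varphi_j(x_j)-\Delta(x)\Big\}\\
&\le\mathbb E\sup_{U(2e')}\Big\{\tau\sum_j(b_j'-b_j)\varphi_j(x_j)-\Delta(x)\Big\}.
\end{aligned}
$$

The vector $b'-b$ is independent of $(\mathcal F,e')$. It consists of random signs on a random set $I$ with $\mathbb E|I|\le2pN$. The data $(c,l,r(e'))$ have the original law. By (7), (9) and Lemma 2(i), the last expression is at most

$$
\mathbb EM(2e',\tau\xi_I)\le2\,\mathbb EM(e',\tau\xi_I)\le2\phi\ell\tau^2pN.
$$

For the given random point $x$, it follows that

$$
\frac1N\mathbb E\sum_j\varphi_j(x_j)\le\inf_{\tau>0}\Big(\frac{\epsilon}{\tau p}+2\phi\ell\tau\Big)=\sqrt{\frac{8\phi\ell\epsilon}{p}}\le\sqrt{24}\,a.
$$

Since $(x_j-\hat x_j)^+\le a+\varphi_j(x_j)$, this proves (8).

The same argument applies to the lower bounds. Define the outward displacement

$$
O(x,x^*)=\sum_j\Big[\big(x_j^+-(x_j^*)^+\big)^++\big(x_j^--(x_j^*)^-\big)^+\Big].
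$$

We have shown, for every admissible $H$ and every random point $x\in Q$, that

$$
\mathbb EO(x,x^*)/N\le\big(\Lambda\,\mathbb E\Delta(x)/N\big)^{1/3},\qquad\Lambda=12^3\phi\ell/\nu. \tag{10}
$$

*Step 2: movement toward the origin.* The identity $|t|=2t^+-t$ gives

$$
\|x-x^*\|_1=2\,O(x,x^*)+\|x^*\|_1-\|x\|_1. \tag{11}
$$

Let $x'$ minimize $\Phi+\kappa\|\cdot\|_1$ over $Q$, where $\kappa=\epsilon/(12a)$. This is again a problem $(\mathrm P_A)$. In it, $x^*$ has suboptimality at most $\kappa(\|x^*\|_1-\|x'\|_1)$.

Put $\beta=\mathbb E(\|x^*\|_1-\|x'\|_1)/N\ge0$. Since $\|x^*\|_1-\|x'\|_1\le O(x^*,x')$, inequality (10) gives $\beta^3\le\Lambda\kappa\beta$. Thus $\beta\le\sqrt{\Lambda\kappa}=12a$.

Optimality of $x'$ also gives $\kappa(\|x'\|_1-\|x\|_1)\le\Phi(x)-\Phi(x')\le\Delta(x)$. Therefore

$$
\mathbb E(\|x^*\|_1-\|x\|_1)/N\le\beta+\epsilon/\kappa\le24a.
$$

Together with (10) and (11), this yields $\mathbb E\|x-x^*\|_1\le48aN$. ∎

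### D. Proof of Theorem 2

Put $d=x-x^*$, $D^2=\mathbb E\|d\|^2/N$ and $\rho^2=\mathbb E\|v\|^2/N$. We may assume that both numbers are positive and finite. Set

$$
\kappa=\rho/D,\qquad P(d,v)=\tfrac54\big(\kappa\|d\|^2+\|v\|^2/\kappa\big),
$$

so that $\mathbb EP(d,v)=\frac52\rho DN$. For $\tau>0$, take $\zeta,\hat d$ as in Lemma 2(ii). Write $T_{e'}$ for the operator with upper bounds $r(e')$, so that $T=T_e$.

*Step 1: comparing nearby boxes.* Suppose $e/2\le e'\le2e$ and $v'\in T_{e'}(x^*+d')$. We claim that

$$
\langle\zeta,d'\rangle-P(d',v')\le2\langle\zeta,\hat d\rangle. \tag{12}
$$

Let $T^\circ$ be $T$ with the inactive upper bounds deleted. It is monotone, and $0\in T^\circ x^*$. Put $\hat v=\zeta-\kappa\hat d$. Let $n',\hat n\ge0$ be the multipliers of the deleted bounds in the two inclusions, so that

$$
v'-n'\in T^\circ(x^*+d'),\qquad\hat v-\hat n\in T^\circ(x^*+\hat d).
$$

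Comparing each inclusion with $0\in T^\circ x^*$ gives $\langle n',d'\rangle\le\langle v',d'\rangle$ and $\langle\hat n,\hat d\rangle\le\langle\hat v,\hat d\rangle$.

Where $n'_j>0$, we have $d'_j=\min\{\sigma_j,e'_j\}$, and hence $\hat d_j\le2d'_j$. Likewise, $d'_j\le2\hat d_j$ where $\hat n_j>0$. Monotonicity of $T^\circ$ now gives

$$
\langle v'-\hat v,d'-\hat d\rangle\ge\langle n',d'-\hat d\rangle+\langle\hat n,\hat d-d'\rangle\ge-\langle v',d'\rangle-\langle\hat v,\hat d\rangle.
$$

After rearrangement,

$$
\langle\zeta,d'\rangle\le2\langle\zeta,\hat d\rangle+2\langle v',d'\rangle+\kappa\langle\hat d,d'\rangle-\langle v',\hat d\rangle-2\kappa\|\hat d\|^2.
$$

Young's inequality proves (12).

*Step 2: an exchangeable pair.* Independently for each $j$, given $e_j$, let

$$
\tilde e_j=\begin{cases}e_j/2&\text{with probability }1/3,\\2e_j&\text{with probability }\frac23\exp(-\nu e_j),\\e_j&\text{otherwise.}\end{cases}
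$$

The outcomes $(e_j,\tilde e_j)=(t,2t)$ and $(2t,t)$ both have measure $\frac23\nu\exp(-2\nu t)\,dt$. So the pair is exchangeable.

If $e_j\ne\tilde e_j$, put $t_j=\max\{e_j,\tilde e_j\}$ and

$$
\xi_j=\operatorname{sign}(e_j-\tilde e_j),\qquad\varphi_j(a)=\frac{\nu\min\{a^+,t_j,1\}^2}{1-\exp(-\nu t_j)}.
$$

Otherwise, put $\varphi_j=0$ and let $\xi_j$ be an independent random sign. Since $\nu\le1$, each $\varphi_j$ has Lipschitz constant at most $2/(1-\exp(-1))<4\sqrt{2/\pi}$.

The displacement $d$ is determined by $(\mathcal F,e)$ and satisfies $d_j\le\min\{e_j,1\}$. Writing $\omega=\exp(-\nu e_j)$, we obtain

$$
\mathbb E[\xi_j\varphi_j(d_j)\mid\mathcal F,e]=\frac{\nu(d_j^+)^2}{3}\Big(\frac1{1-\omega}-\frac{2\omega}{1-\omega^2}\Big)\ge\frac\nu6(d_j^+)^2. \tag{13}
$$

*Step 3: contraction.* Condition on $\mathcal F$ and the unordered pairs $\{e_j,\tilde e_j\}$. The functions $\varphi_j$ are then fixed, and $\xi$ is a vector of random signs. It determines $e=e(\xi)$, and hence the values $d(\xi)$, $v(\xi)$ and $P(\xi)$.

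Apply (7), then Jensen's inequality with $\mathbb E|\zeta_j|=\tau\sqrt{2/\pi}$, and remove the conditioning:

$$
\begin{aligned}
\mathbb E\Big[\frac\tau4\sum_j\xi_j\varphi_j(d_j)-P(d,v)\Big]
&\le\mathbb E\max_{\xi'}\Big\{\frac\tau4\sum_j\xi_j\varphi_j(d_j(\xi'))-P(\xi')\Big\}\\
&\le\mathbb E\max_{\xi'}\big\{\tau\sqrt{2/\pi}\,\langle\xi,d(\xi')\rangle-P(\xi')\big\}\\
&\le\mathbb E\max_{\xi'}\big\{\langle\zeta,d(\xi')\rangle-P(\xi')\big\}.
\end{aligned}
$$

Every $e(\xi')$ is within a factor two of the actual $e$. By (12) and Lemma 2(ii), the last line is at most $4\phi\tau^2N$. Combining this with (13),

$$
\frac{\nu\,\mathbb E\|d^+\|^2}{24N}\le\inf_{\tau>0}\Big(\frac{5\rho D}{2\tau}+4\phi\tau\Big)=2\sqrt{10\phi\rho D}.
$$

Model B is preserved by $x\mapsto-x$, so the same bound holds for $d^-$. Thus $\nu D^2\le96\sqrt{10\phi\rho D}$, which gives $D^3\le92160\,\phi\rho/\nu^2$. ∎

### E. Proof of Lemma 3

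Assumption 3 and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ give $K^{\rm T}\Gamma K\preceq\frac12\Psi^{-1}$ and $E^{\rm T}\Xi E\preceq\frac12\Upsilon^{-1}$. Direct multiplication gives

$$
\mathcal R=\operatorname{blkdiag}\left\{\Psi^{-1},\Gamma^{-1},\Sigma^{-1},\begin{bmatrix}\Upsilon^{-1}&E^{\rm T}\\E&\Xi^{-1}\end{bmatrix}\right\},\qquad
\tilde{\mathcal W}=\mathcal R-\operatorname{blkdiag}\{K^{\rm T}\Gamma K,0\}.
$$

The last block of $\mathcal R$ lies between $1-2^{-1/2}$ and $1+2^{-1/2}$ times its diagonal part. Also $\frac12\mathcal R\preceq\tilde{\mathcal W}\preceq\mathcal R$ and $\|\mathcal M^{\pm1}\|\le1+\Theta^2$. This proves the matrix bounds. It also shows $\mathcal W+\mathcal W^{\rm T}\succ0$, so (3) is well defined.

By (3), $v_k=\mathcal W(\psi_k-\tilde\psi_k)\in T\tilde\psi_k$. Expanding $\|\psi_k-\psi-\mathcal M(\psi_k-\tilde\psi_k)\|_{\mathcal R}^2$ gives (6). The same expansion for the difference of two trajectories, together with monotonicity of $T$, proves nonexpansiveness. ∎

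### F. Proof of Theorem 3

We may assume that $\Omega_D$ is nonempty. On $\Omega_D$, identity (6) with $\psi=\psi^*$ shows that $\|\tilde\psi_t\|\le C_0D\sqrt N$ for all $t$, where $C_0\ge1$ depends only on $\Theta$. Write $p=(x_J,p')$ and define

$$
H(x_J)=\min_{\|p'\|\le C_0D\sqrt N}\ \max_{\|\varpi\|\le D\sqrt N}\mathcal L(x_J,p',\varpi),
$$

with $\varpi$ restricted to the dual domain. This function is finite and convex, and does not depend on the random data. Put $\Phi=H+\langle c,\cdot\rangle$ and $\mathcal L_c=\mathcal L+\langle c,x_J\rangle$.

On $\Omega_D$, let $\mathcal L^*$ be the saddle value of $\mathcal L_c$ with $x_J\in Q$. Taking $\varpi=\varpi^*$ shows $\Phi\ge\mathcal L^*$ on $Q$. Taking $p=p^*$ shows $\Phi(x_J^*)\le\mathcal L^*$. So $x_J^*$ minimizes $\Phi$ on $Q$.

By convexity, concavity and the saddle inequality, every $\varpi$ satisfies

$$
\langle v_t,\tilde\psi_t-(p^*,\varpi)\rangle\ge\mathcal L_c(\tilde p_t,\varpi)-\mathcal L_c(p^*,\tilde\varpi_t)\ge\mathcal L_c(\tilde p_t,\varpi)-\mathcal L^*.
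$$

Sum (6) over $t<k$, apply Jensen's inequality, and maximize over $\|\varpi\|\le D\sqrt N$. This gives $\Phi((\bar x_k)_J)-\Phi(x_J^*)\le CD^2N/k$ on $\Omega_D$.

Finally, apply Theorem 1 to the point that equals $(\bar x_k)_J\in Q$ on $\Omega_D$ and minimizes $\Phi$ over $Q$ elsewhere. ∎

### G. Proof of Theorem 4

For either algorithm, put

$$
a_k=\mathbb E\|\psi_k-\psi^*\|_{\mathcal R}^2/N,\qquad b_k=\mathbb E\|\psi_k-\mathcal S\psi_k\|_{\mathcal R}^2/N.
$$

Nonexpansiveness gives $b_k\le4a_k\le4a_0\le C$. By Lemma 3, both $\mathbb E\operatorname{dist}^2(0,T\tilde\psi_k)/N$ and $\mathbb E\|\psi_k-\tilde\psi_k\|^2/N$ are at most $Cb_k$. Theorem 2, applied at $\tilde\psi_k$, gives $a_k\le C(\mu^{2/3}b_k^{1/3}+b_k)$. Hence

$$
a_k^3\le C\mu^2b_k. \tag{14}
$$

(i) By (6), $a_{k+1}\le a_k-b_k/C$. With (14), this implies $a_{k+1}^{-2}\ge a_k^{-2}+1/(C\mu^2)$, so $a_k\le C\mu k^{-1/2}$. The sequence $b_k$ is nonincreasing by nonexpansiveness. Therefore $b_k\le Ca_{\lfloor k/2\rfloor}/k\le C\mu k^{-3/2}$.

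(ii) For a nonexpansive map with fixed point $\psi^*$, iteration (4) satisfies $\|\psi^t-\mathcal S\psi^t\|_{\mathcal R}\le2\|\psi^0-\psi^*\|_{\mathcal R}/(t+1)$ [4]. Let $A_q,B_q$ be the values of $a_k,b_k$ at the start of epoch $q$. Then $B_{q+1}\le4^{1-q}A_q$.

By (14), the numbers $Z_q=2^qA_q/\mu$ satisfy $Z_{q+1}^3\le CZ_q$ and $Z_0\le C$, so they are bounded. Thus $A_q\le C\mu2^{-q}$ and $B_q\le C\mu8^{-q}$. ∎

### H. Proof of Proposition 1

All constants in this appendix are absolute.

**(i)** Let $N=2n$. Take standard Gaussian costs, and let $-l_j,r_j$ be exponential of rate one. Let $H$ be the indicator of $\ker A$, where $A$ is an $n\times N$ standard Gaussian matrix with columns $a_j$. We prove the probability bound with $A$ random; it then holds for some fixed $A$.

Almost surely the optimum is a nondegenerate vertex with a basis $\mathcal B$ of size $n$. A *pattern* is a basis together with a choice of bound for each nonbasic variable. Put

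$$
b=-\sum_{j\notin\mathcal B}a_jx_j,\qquad y=A_{\mathcal B}^{-\rm T}c_{\mathcal B},\qquad\bar c_j=c_j-\langle a_j,y\rangle.
$$

A pattern is optimal exactly when $x_{\mathcal B}=A_{\mathcal B}^{-1}b$ respects its bounds and the reduced costs $\bar c_j$ have the correct signs.

*A small reduced cost.* With probability $1-o(1)$,

$$
\sum_{j\notin\mathcal B}|\bar c_j||x_j^*|=-\langle c,x^*\rangle\le\sum_j|c_j|(r_j-l_j)\le2N,
$$

and at least $0.9N$ indices have $|c_j|\le3$ and $\min\{-l_j,r_j\}\ge0.01$. Then at least $0.3N$ nonbasic indices have $|\langle a_j,y\rangle|\le2003$.

Given the optimal pattern and all other data, the nonbasic costs are independent Gaussians conditioned on half-lines with endpoints $\langle a_j,y\rangle$. So, for a large constant $C_1$, at least two nonbasic indices have $|\bar c_j|\le C_1/N$ with probability at least $0.9$.

With probability $1-o(1)$, all columns have squared norm at least $n/2$, and the lines they span meet at angles of at least $60^\circ$. Then at most one column has $\operatorname{dist}^2(a_j,\mathbb Rb)<n/8$. Choose the first nonbasic $j$ with $|\bar c_j|\le C_1/N$ and $\operatorname{dist}^2(a_j,\mathbb Rb)\ge n/8$.

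*A long edge direction.* Fix a pattern, and condition on $y$, the nonbasic data and all bounds. The Gaussian matrix $\operatorname{stack}\{c_{\mathcal B}^{\rm T},A_{\mathcal B}\}$ has column space $\{\pi(a):a\in\mathbb R^n\}$, where $\pi(a)=(\langle a,y\rangle,a)$. Choose orthonormal coordinates on this space with $\pi(b)$ on the first axis and $\pi(a_j)$ in the plane of the first two axes. The second coordinate $\beta$ of $\pi(a_j)$ satisfies $\beta^2\ge n/8$.

In these coordinates the matrix is a square matrix $G$ whose law is orthogonally invariant on both sides. Consequently $S=GG^{\rm T}$ is distributed as the Gram matrix of independent standard Gaussian vectors $\gamma_1,\dots,\gamma_n\in\mathbb R^{n+1}$. We have $\|x_{\mathcal B}\|^2=\|\pi(b)\|^2(S^{-1})_{11}$, and the direction of $x_{\mathcal B}$ is independent of $S$. By the Schur complement formula,

$$
\operatorname{dist}^2(A_{\mathcal B}^{-1}a_j,\mathbb Rx_{\mathcal B})=\beta^2\Big[(S^{-1})_{22}-\frac{(S^{-1})_{12}^2}{(S^{-1})_{11}}\Big]=\frac{\beta^2}{X},
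$$

where $X=\operatorname{dist}^2(\gamma_2,\operatorname{span}\{\gamma_3,\dots,\gamma_n\})$ is chi-squared with three degrees of freedom.

The variable $X$ is independent of $(S^{-1})_{11}^{-1}=\operatorname{dist}^2(\gamma_1,\operatorname{span}\{\gamma_2,\dots,\gamma_n\})$. It is therefore independent of $x_{\mathcal B}$, and of the optimality of the pattern. Since $\mathbb P(X\le8)>0.95$, the edge direction $d\in\ker A$ that moves $x_j$ inward at unit speed has $\|d\|^2\ge n/64$ with conditional probability above $0.95$.

*The near-optimal point.* By Kashin's theorem [25], with probability $1-o(1)$ every vector of a uniformly random $n$-dimensional subspace of $\mathbb R^{2n}$ satisfies $\|d\|_1\ge\sqrt N\|d\|/C$. Hence, with probability at least $0.8$, the index $j$ exists and $\|d\|_1\ge N/C$.

The point $x=x^*+d/\|d\|_1$ is at $\ell_1$ distance one from $x^*$. Its cost increase is $|\bar c_j|/\|d\|_1\le CN^{-2}$. It is determined by $A$, $c$ and the active bounds. By Appendix A, it is feasible with conditional probability at least $\exp(-1)$. Finally, $0.8\exp(-1)>1/4$.

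**(ii)** Take $F=0$, costs uniform on $[-\frac12,\frac12]$, and intervals between two independent uniform points of $[0,1]$. Move $x_j^*$ to the midpoint of its interval whenever $|c_j|\le t$, and put $v_j=c_j\mathbf 1\{|c_j|\le t\}$. As $t\to0$, the mean squared error has order $t$ and the mean squared residual has order $t^3$.

**(iii)** Use the distributions of (ii). It suffices to construct one agent, since independent copies can be placed at every node. Let $x,w\in\mathbb R^L$, with costs $c,c'$ and step-sizes $1/2$. Take $R=\mathbf 1\mathbf 1^{\rm T}/L$, $f(x)=a\mathbf 1^{\rm T}x$ and $g^\star(w)=a'\mathbf 1^{\rm T}w$.

Call a coordinate *good* if its interval contains $[\frac14,\frac34]$ and its cost is at least $1/(4L)$ from every other cost in its block. This has probability at least $1/16$. For good coordinates $j,j'$ in the two blocks, choose $x_j,w_{j'}\in[0.4,0.6]$. Set $x_i=l_i$ if $c_i>c_j$ and $x_i=r_i$ if $c_i<c_j$, and define the rest of $w$ likewise. This point is a solution exactly when

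$$
a=-c_j-\mathbf 1^{\rm T}w/L,\qquad a'=-c'_{j'}+\mathbf 1^{\rm T}x/L.
$$

These pairs $(a,a')$ fill a square of area $0.04/L^2$ inside $[-2,2]^2$. By almost sure uniqueness, the squares for different $(j,j')$ are essentially disjoint. Averaging gives a fixed $(a,a')$ for which the solution has this form with probability bounded below.

On that event, obtain $\psi_0$ from $\psi^*$ by adding a small constant $\epsilon_0$ to $x_j$. Let $X_k,Y_k,Z_k$ be the errors in $x_{k,j}$, $\tilde w_{k,j'}$ and $w_{k,j'}$. While these stay below $1/20$ in absolute value, the other coordinates of $\tilde\psi_k$ remain at their bounds. With $\omega=1/(2L)$, iteration (3) then reads

$$
Y_k=Z_k+\omega X_k,\qquad X_{k+1}=X_k-\omega Y_k,\qquad Z_{k+1}=(1-\omega^2)Y_k.
$$

Each step changes $\|(X_k,Z_k)\|$ by a factor $1+O(\omega^2)$. For small enough $\epsilon_0$, this norm therefore stays comparable to $\epsilon_0$ for $k\le L^2+1$. At $k=L^2$, the squared error is at least $1/C$. The squared residual is at least $(X_{k+1}^2+Y_k^2)/L^2\ge1/(CL^2)$. Dividing by $N=2L$ gives the orders $k^{-1/2}$ and $k^{-3/2}$.

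**(iv)** On a 3-regular expander, minimize $\sum_ic_ix_i$ over $[0,1]^m$, subject to $x_i=x_j$ on every edge. Let $\bar c$ be the average cost. Then $x_i^*=\mathbf 1\{\bar c<0\}$. Multipliers can be chosen with $B^{\rm T}\lambda=\bar c\mathbf 1-c$, and the spectral gap gives $\|\lambda\|^2=O(m)$.

A $k$-round output $x_i$ depends on at most $3^{k+1}$ costs. By the central limit theorem, the conditional probability that $\bar c<0$, given those costs, tends to $1/2$. Since $|x_i|+|x_i-1|\ge1$, the expected error is at least $\frac12-o(1)$. ∎

## References

[1] L. Ran, H. Li, L. Zheng, J. Li, and R. Tang, "Distributed optimization involving non-Lipschitzian, linear composite functions: Unified algorithm design and convergence analysis," arXiv:2611.07703, 2026.

[2] P. Latafat, N. M. Freris, and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

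[3] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[4] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, vol. 15, 2021.

[5] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proc. ICML*, 2022.

[6] L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054, 2026.

[7] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[8] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv preprint, 2025.

[9] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," in *Proc. NeurIPS*, 2024.

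[10] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282, 2026.

[11] M. P. Friedlander, "Smoothed analysis of stability radii over 0/1 polytopes," arXiv:2611.01584, 2026.

[12] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[13] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[14] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *Proc. SODA*, 2006.

[15] D. Aldous, "The ζ(2) limit in the random assignment problem," *Random Struct. Algorithms*, vol. 18, 2001.

[16] D. Gamarnik, T. Nowicki, and G. Swirszcz, "Maximum weight independent sets and matchings in sparse random graphs: Exact results using the local weak convergence method," *Random Struct. Algorithms*, vol. 28, 2006.

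[17] D. Aldous and A. G. Percus, "Scaling and universality in continuous length combinatorial optimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

[18] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[19] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[20] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.*, vol. 230, 1999.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, 2003.

[23] C. Stein, *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[24] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

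[25] S. J. Szarek, "On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$," *Bull. Acad. Polon. Sci.*, vol. 26, 1978.
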